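# Echoed influence sampling: testing layers of unknown gates for crosstalk with logarithmically many calls

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence sampling uses single-qubit gates to certify that a quantum process is close to the identity on a set of qubits. It cannot tell a correctable local rotation from crosstalk. We remove the need for a known reference. For a process on $n$ sites of fixed size, we test whether it is a tensor product of unknown unitaries or has infidelity at least $\epsilon$ with every such product, whether through crosstalk or decoherence. The test makes $O(\epsilon^{-1}\log(n/\epsilon))$ calls and extends to locating the affected sites. It needs no ancillas or inverses, only ideal operations on individual sites, which are single-qubit operations when the sites are qubits. Every protocol with site-local operations and no further quantum memory needs $\Omega(\log n)$ calls, so the test is optimal for small constant $\epsilon$. In contrast, qubit protocols with product inputs and one call per shot need $\Theta(\sqrt n/\epsilon)$ calls. The main tool is an explicit sequence of phase gates that refocuses almost every unitary, in any dimension, with error exponentially small in its length.

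## 1 Introduction

Full tomography of a large quantum process is out of reach, but its structure can often be tested cheaply. Influence sampling, introduced by Bao and Yao [1] and developed and demonstrated by Zhan et al. [2], prepares random product states, calls the process once and records which qubits flip. A number of shots independent of the system size then certifies that the process is close to the identity outside a given set. The optimal cost of testing such junta processes is now known and is attained with single-qubit operations [3].

These results compare the process with a known reference. In a processor, every gate of a layer is somewhat miscalibrated, and one wants to know whether any error would survive a recalibration of the individual gates. Zhan et al. name crosstalk detection as a prospective use of their method. However, rotating each of $n$ qubits by an angle of order $n^{-1/2}$ already gives the register constant influence, and learning the rotations to that accuracy by ordinary tomography takes order $n$ shots. Scalable crosstalk protocols usually assume that the errors have low weight [4, 5]. The product test of Harrow and Montanaro [6] needs no such assumption, but it uses ancillas and swap tests between two Choi states. For the analogous problem on states, the single-copy testers of [7, 8] use at least linearly many copies in $n$.

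We show that logarithmically many calls suffice with local operations alone. Our protocol, *echoed influence sampling*, calls the process $O(\log n)$ times in each shot. It refocuses a random half of the sites and randomizes the others. Local gates cancel without being learned accurately, while information lost from the refocused half appears as flips. For qubit sites and small constant $\epsilon$, the costs are as follows.

| Access to the process | Calls |
|---|---|
| Product inputs, one call per shot | $\Theta(\sqrt n)$ (Theorem 5) |
| Single-qubit operations, repeated calls, no ancillas | $\Theta(\log n)$ (Theorems 3 and 4) |
| Ancillas and swap tests | $O(1)$ [6] |

The protocol rests on refocusing an unknown gate to error $\eta$ with $O(\log(1/\eta))$ calls. Sardharwalla et al. [9] obtained $O(\log^{2\log_2 d}(1/\eta))$ in dimension $d$ without ancillas; see [10] for recent related work. For $d=2$, our sequence is essentially the universally robust sequence of Genov et al. [11], and its analysis is the trace formula of Cedzich et al. [12], a relative of Chambers' relation [13]. Theorem 1 extends that identity to every dimension. Soundness uses the product test as analysed by Soleimanifar and Wright [14].

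Throughout, preparations, control gates and measurements are ideal, and every call applies the same channel. The test detects decoherence as well as crosstalk and does not separate the two.

## 2 Echoed influence sampling

### 2.1 Preliminary

The process $\Phi$ acts on $n\ge2$ known *sites* of $b$ qubits each, and $d=2^b$. The case $b=1$ describes a layer of single-qubit gates, and $b=2$ a layer of two-qubit gates. Implied constants depend only on $b$.

For $S\subseteq[n]$, the reduced subprocess $\Phi_S$ feeds the maximally mixed state into $S^c$ and discards the output there. The influence is $\mathrm{Inf}_S[\Phi]=1-F(\Phi_S,\mathcal I_S)$, where $F$ is the process fidelity [2]. We define the *residual influence*

$$
\mathrm{Res}_S[\Phi]=\min_{\mathcal V}\mathrm{Inf}_S[\mathcal V^\dagger\circ\Phi]=1-\max_{\mathcal V}F(\Phi_S,\mathcal V),
$$

where $\mathcal V$ ranges over the channels of product unitaries $\bigotimes_{i\in S}V_i$. Like the influence, it is monotone in $S$.

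Let $r=\mathrm{Res}_{T^c}[\Phi]$, with minimizer $\mathcal V$. Theorem 1 of [2], applied to $\mathcal V^\dagger\circ\Phi$, gives

$$
D(\Phi,\Phi_T\otimes\mathcal V)\le\sqrt r+r/\sqrt2,
$$

where $D$ is the Frobenius distance of the process matrices divided by $\sqrt2$. A small residual influence thus gives a junta approximation up to local gates.

### 2.2 Refocusing an unknown gate

Let $G(z)=\mathrm{diag}(z,1,\dots,1)$. For a $d\times d$ unitary $A$, let $A'$ be $A$ with its first row and column deleted.

**Theorem 1.** *Let $d\ge2$, $q\ge1$, $\omega=e^{2\pi i/q}$ and*

$$
M=G(\omega^q)A\cdots G(\omega^2)A\,G(\omega)A .
$$

*If $A'$ has spectral radius $\varrho$, then for some $c$ with $|c|=1$,*

$$
\|M^d-cI\|\le2\big[(1+\varrho^q)^{d-1}-1\big]\le2^d\varrho^q .
$$

The proof is in appendix B. We have $\varrho<1$ unless $A$ has an eigenvector orthogonal to the first basis vector, so the same sequence refocuses almost every $A$, at a rate depending on $A$.

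The cyclic shift $X_d:|j\rangle\mapsto|j+1\bmod d\rangle$ illustrates the mechanism. The eigenvalues of $G(z)X_d$ are the $d$-th roots of $z$, and one turn of $z$ permutes them cyclically. After $d$ turns, all eigenvectors have traversed the same loop and acquired the same phase. Perturbing $X_d$ does not change the permutation.

### 2.3 The sampling protocol

The protocol begins with a coarse calibration, which produces unitaries $\hat V_i$. Call it *good* if

$$
F(\Phi_{\{i\}},\hat{\mathcal V}_i)\ge\max_{\mathcal V}F(\Phi_{\{i\}},\mathcal V)-\xi\quad\text{for all }i,\qquad \xi=\frac1{24d^3}.
$$

Since $\xi$ is a constant, $O(\log n)$ single-call shots give a good calibration with probability at least $19/20$ (appendix D).

Given $\eta\in(0,1)$, set

$$
q=\Big\lceil d^2+\frac d2\log_2\frac{2n}\eta\Big\rceil,\qquad \omega=e^{2\pi i/q},\qquad m=dq=O(\log(n/\eta)).
$$

One shot on a set $L\subseteq[n]$ of sites under test runs as follows.

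1. Choose a uniformly random subset $K\subseteq L$ and a uniformly random test gate $U\in\{I,H,R_x(\pi/2)\}$. Prepare a random computational basis state and apply $U$ to every qubit.
2. For $j=1,\dots,m$: call $\Phi$, apply $G(\omega^j)X_d\hat V_i^\dagger$ to each site $i\in K$, and apply a fresh uniformly random Pauli operator to each qubit outside $K$.
3. Apply $U^\dagger$ to every qubit and measure. Record the set $\mathcal T$ of sites in $K$ on which some bit has flipped.

Write $p_S=\Pr[\mathcal T\cap S\ne\varnothing]$.

**Theorem 2.** *Let $S\subseteq L$, and suppose that $S=L$ or that $\Phi$ is unital. Then*

$$
\tfrac1{72}\,\mathrm{Res}_S[\Phi]\ \le\ p_S\ \le\ 4m^2\,\mathrm{Res}_S[\Phi]+\eta .
$$

*The first inequality holds for every calibration, and the second for every good calibration.*

The proof is in appendix C. Nothing is assumed about the range or weight of the errors. For unital processes, one can take $L=[n]$ and choose $S$ in post-processing, as in [2].

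### 2.4 Identifying the affected sites

Start from $T=\varnothing$. Run each shot with $L=T^c$, and add its flipped sites to $T$.

**Theorem 3.** *Let $0\le k\le n$ and $0<\epsilon<1$. With $O((k+1)\epsilon^{-1}\log(n/\epsilon))$ calls, this procedure outputs a set $T$ with the following properties.*

1. *For every $\Phi$, with probability at least $9/10$, either $|T|>k$ or $\mathrm{Res}_{T^c}[\Phi]<\epsilon$.*
2. *If $\Phi=\Phi_{T^*}\otimes\bigotimes_{i\notin T^*}\mathcal V_i$ with unitary $\mathcal V_i$, then $T\subseteq T^*$ with probability at least $9/10$.*

Accepting when $|T|\le k$ therefore tests whether $\Phi$ is a $k$-junta up to unknown local gates. We call the case $k=0$ *layer testing*: distinguish $\mathrm{Res}_{[n]}[\Phi]=0$ from $\mathrm{Res}_{[n]}[\Phi]\ge\epsilon$ with success probability $2/3$.

## 3 Optimality

Unlike testing against a known reference, layer testing with local operations cannot be independent of the system size. A *local protocol* starts from a product state and, between calls, applies arbitrary quantum instruments to individual sites. It may adapt to all earlier outcomes, but it keeps no quantum memory outside the sites.

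**Theorem 4.** *For $0<\epsilon\le1/6$, every local protocol for layer testing makes $\Omega(\log(n/\epsilon))$ calls, even if $\Phi$ is promised to be unitary.*

The hard instances have weak $ZZ$ couplings between known pairs of sites (appendix E). With a smaller constant, the bound persists when all the local gates lie in a fixed neighbourhood of the identity. The logarithm is therefore not just the price of calibration.

Repeating the process within a shot saves exponentially many calls. For $b=1$, a *single-call protocol* prepares in each shot a product state over the $n$ qubits, each of which may be entangled with its own ancilla. It calls $\Phi$ once and performs an arbitrary joint measurement. Only classical information passes between shots. This model contains both influence sampling and Bell sampling.

**Theorem 5.** *Let $b=1$ and $0<\epsilon\le1/6$. Every single-call protocol for layer testing needs at least $\sqrt n/(12\epsilon)$ shots. Conversely, $O(\sqrt n/\epsilon)$ shots suffice, using two rounds of single-qubit preparations and measurements.*

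*The same bounds hold for the number of single-copy measurements needed to distinguish a pure product state of $n$ qubits from a possibly mixed state whose fidelity with every pure product state is at most $1-\epsilon$.*

The proofs are in appendices F and G. For qubits, the upper bound improves the dependence on $n$ in [7, 8] quadratically, using one adaptive step. The lower bound uses weakly depolarized instances, and we do not claim it under a promise of unitarity or purity.

## 4 Conclusions

A layer of unknown gates can be certified free of crosstalk with exponentially fewer calls than ordinary tomography of its gates would take. At small constant accuracy, the cost with local operations is $\Theta(\log n)$, and the same flip records locate the affected sites.

Several questions remain. The joint dependence on $n$ and $\epsilon$ in Theorems 3 and 4 is not tight. Theorem 5 does not cover inputs entangled across qubits. For $b\ge2$ our control gates act on whole sites, and we do not know whether single-qubit gates alone attain $O(\log n)$. Finally, an experiment would need a treatment of noise in the control gates.

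## References

1. Z. Bao and P. Yao, On testing and learning quantum junta channels, COLT 2023, arXiv:2305.12097.
2. H. Zhan, Z. Bao, Z. Ye, Q. Wang, M. Mi, P. Yao and L. Zhang, Experimental efficient influence sampling of quantum processes, arXiv:2506.07103.
3. J. Bao, M. Gao and P. Yao, Optimal quantum junta testing, arXiv:2609.37926.
4. M. Sarovar et al., Detecting crosstalk errors in quantum information processors, Quantum 4, 321 (2020).
5. M. Crupi, J. I. Cirac and F. Baccari, Efficient characterization of coherent and correlated low-degree noise in layers of gates, arXiv:2507.02030.
6. A. W. Harrow and A. Montanaro, Testing product states, quantum Merlin-Arthur games and tensor optimization, J. ACM 60, 3 (2013).
7. J. Beckey, L. Coffman, A. Shlosberg, L. Schatzki and F. Leditzky, Product testing with single-copy measurements, arXiv:2510.07820.
8. S. Senge, LAIF: Autoresearch for the rest of us, arXiv:2612.01141.
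9. I. S. B. Sardharwalla, T. S. Cubitt, A. W. Harrow and N. Linden, Universal refocusing of systematic quantum noise, arXiv:1602.07963.
10. The power of forward-only access to unknown quantum dynamics, arXiv:2612.33389.
11. G. T. Genov, D. Schraft, N. V. Vitanov and T. Halfmann, Arbitrarily accurate pulse sequences for robust dynamical decoupling, Phys. Rev. Lett. 118, 133202 (2017).
12. C. Cedzich et al., Propagation of quantum walks in electric fields, Phys. Rev. Lett. 111, 160601 (2013).
13. W. G. Chambers, Linear-network model for magnetic breakdown in two dimensions, Phys. Rev. 140, A135 (1965).
14. M. Soleimanifar and J. Wright, Testing matrix product states, SODA 2022, arXiv:2201.01824.

## A Theoretical preliminaries

**Notation.** We write $\tau$ for the normalized trace, $\tau_J$ for the normalized partial trace over $J$, $\|X\|_2^2=\tau(X^\dagger X)$, and $\|X\|$ for the operator norm. Fidelity is squared, so $\sqrt{1-F}$ is a metric that contracts under channels.

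**Choi states.** Let $\rho$ be the normalized Choi state of $\Phi$, with each site and its reference forming one party. Its marginal $\rho_J$ is the Choi state of $\Phi_J$. If $P$ is a uniformly random Pauli string on $J$, then

$$
1-\mathrm{Inf}_J[\Phi]=\mathbb E_P\,\tau(P\,\Phi_J(P)),\qquad \mathrm{Tr}\,\rho_J^2=\mathbb E_P\|\Phi_J(P)\|_2^2 . \tag{1}
$$

For a Stinespring isometry $W$ of $\Phi$, expanding the Kraus operators in Pauli strings gives

$$
\mathrm{Inf}_J[\Phi]=\|W-I_J\otimes\tau_J(W)\|_2^2=1-\|\tau_J(W)\|_2^2 . \tag{2}
$$

**Influence bounds** ([2], appendix C). Run influence sampling on a process $\Psi$ with a uniformly random one of the three test gates. The probability of a flip in $J$ lies between $\frac23\mathrm{Inf}_J[\Psi]$ and $\mathrm{Inf}_J[\Psi]$.

**Product test** ([6]; [14], Theorem 15). Let a multipartite pure state, with arbitrary local dimensions, have largest squared overlap $\lambda$ with a product state. The purity of its marginal on a uniformly random set of parties has mean at most $(2+\lambda^2)/3$. This mean is the acceptance probability of the product test.

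## B Proof of the refocusing bound

Let $M(z)=G(\omega^qz)A\cdots G(\omega z)A$. Up to sign, the coefficients of its characteristic polynomial are $e_j(z)=\mathrm{Tr}\,\wedge^jM(z)$. Replacing $z$ by $\omega z$ permutes the factors cyclically, so $e_j(\omega z)=e_j(z)$.

We have $\wedge^jG(z)=P_0+zP_1$, where $P_0$ projects onto the wedges that omit the first basis vector and $P_1=I-P_0$. Hence $e_j$ is a polynomial of degree at most $q$, and the invariance forces

$$
e_j(z)=\alpha_j+\beta_jz^q .
$$

The compression of $\wedge^jA$ to the range of $P_0$ is $\wedge^jA'$. Setting $z=0$ gives

$$
|\alpha_j|=\big|\mathrm{Tr}\,(\wedge^jA')^q\big|\le\binom{d-1}j\varrho^{jq}.
$$

For $|z|=1$ the matrix $M(z)$ is unitary, so $e_j=e_d\,\overline{e_{d-j}}$. The determinant $e_d(z)$ is a unimodular constant times $z^q$. Comparing coefficients gives $|\beta_j|=|\alpha_{d-j}|$. By the Cayley–Hamilton theorem at $z=1$,

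$$
\|M^d+(-1)^d\det(M)I\|\le\sum_{j=1}^{d-1}|e_j(1)|\le2\sum_{j=1}^{d-1}\binom{d-1}j\varrho^{jq}.
$$

Since $\varrho\le1$, this proves both inequalities of Theorem 1. ∎

**Lemma 6.** *Suppose the calibration is good and $F(\Phi_{\{i\}},\mathcal V_i)\ge1-\xi$. Let $M_i$ be the matrix of Theorem 1 for $A=X_d\hat V_i^\dagger V_i$, with $q$ as in the protocol. Then $1-|\tau(M_i^d)|^2\le\eta/(2n)$.*

*Proof.* The fidelities of $\Phi_{\{i\}}$ with $\mathcal V_i$ and $\hat{\mathcal V}_i$ sum to at least $2-3\xi$. The sum of the two pure Choi states has largest eigenvalue $1+|\tau(\hat V_i^\dagger V_i)|$, so $|\tau(\hat V_i^\dagger V_i)|\ge1-3\xi$. For a suitable phase,

$$
\|A-e^{i\phi}X_d\|^2\le d\,\|\hat V_i^\dagger V_i-e^{i\phi}I\|_2^2\le6d\xi=\frac1{4d^2}.
$$

Both $A'$ and $X_d'$ are contractions, and $(X_d')^{d-1}=0$. Telescoping gives $\|(A')^{d-1}\|\le1/2$, so $\varrho\le2^{-1/d}$. Therefore

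$$
1-|\tau(M_i^d)|^2\le\|M_i^d-cI\|^2\le4^{d-q/d}\le\frac\eta{2n}.\qquad∎
$$

## C Bounds on the residual influence

**Lemma 7.** *If $\mathbb E_J\,\mathrm{Tr}\,\rho_J^2\ge1-\kappa$ for a uniformly random $J\subseteq S$, then $\mathrm{Res}_S[\Phi]\le12\kappa$.*

*Proof.* Purify $\rho_S$ with one extra party. Complementary marginals of a pure state have equal purity, so the mean purity of the purification is $\mathbb E_J\mathrm{Tr}\,\rho_J^2$. The product test gives $\lambda\ge\lambda^2\ge1-3\kappa$. Discarding the extra party, we obtain a pure state $\varphi=\bigotimes_{i\in S}\varphi_i$ with $F(\rho_S,\varphi)\ge1-3\kappa$.

The reference marginal of $\rho_S$ is maximally mixed, so $\prod_iF(\varphi_i^{\rm ref},I/d)\ge1-3\kappa$. Uhlmann's theorem, applied at each site, gives a product of maximally entangled states with fidelity at least $1-3\kappa$ to $\varphi$. This product is the Choi state of a product unitary. The triangle inequality gives $\sqrt{\mathrm{Res}_S[\Phi]}\le2\sqrt{3\kappa}$. ∎

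We now prove Theorem 2. After averaging, the sites outside $K$ enter every call maximally mixed and uncorrelated with $K$. The sites in $K$ therefore undergo a channel $\Psi_K$ consisting of $m$ uses of $\Phi_K$, each followed by local unitaries. Put $J=K\cap S$ and $\delta=\mathbb E_K\,\mathrm{Inf}_J[\Psi_K]$. The influence bounds give

$$
\tfrac23\delta\le p_S\le\delta . \tag{3}
$$

**The lower bound on $p_S$.** Write $\Psi_K=\mathcal D\circ\Phi_K$ and $f_K=1-\mathrm{Inf}_J[\Psi_K]$. Let $\Pi_K$ be the orthogonal projection onto operators supported in $K$. For a Pauli string $P$ on $J$, extended by identities, we have $\Phi_K(P)=\Pi_K\Phi(P)$ and $\|\mathcal D^\dagger(P)\|\le1$. Equation (1) and Cauchy–Schwarz give

$$
f_K^2=\Big(\mathbb E_P\,\tau\big(\mathcal D^\dagger(P)\,\Phi_K(P)\big)\Big)^2\le\mathbb E_P\|\Pi_K\Phi(P)\|_2^2 . \tag{4}
$$

If $S=L$, then $J=K$ and the right side is $\mathrm{Tr}\,\rho_J^2$. Hence $\mathbb E_J\mathrm{Tr}\,\rho_J^2\ge1-2\delta$.

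If $\Phi$ is unital, let $\bar K=J\cup(L\setminus(S\cup K))$. This set has the same distribution as $K$, and $K\cap\bar K=J$. The projections $\Pi_K$ and $\Pi_{\bar K}$ commute and have product $\Pi_J$, so $\Pi_J\ge\Pi_K+\Pi_{\bar K}-I$. Unitality gives $\|\Phi(P)\|_2\le1$. With (4),

$$
\mathrm{Tr}\,\rho_J^2\ge f_K^2+f_{\bar K}^2-1 .
$$

In both cases $\mathbb E_J\mathrm{Tr}\,\rho_J^2\ge1-4\delta\ge1-6p_S$. Lemma 7 gives $\mathrm{Res}_S[\Phi]\le72p_S$.

**The upper bound on $p_S$.** Let $r=\mathrm{Res}_S[\Phi]$, with minimizer $\bigotimes_{i\in S}V_i$. If $r>\xi$, then $4m^2r>1$ because $m\ge d^3$, and there is nothing to prove. Otherwise, monotonicity of influence lets us apply Lemma 6 to every $i\in S$.

Fix $K$, let $W$ be a Stinespring isometry of $\Phi_K$, and put $V_J=\bigotimes_{i\in J}V_i$. By (2), the contraction $B=\tau_J(V_J^\dagger W)$ has $\|B\|_2^2\ge1-r$. Write $B=W'|B|$ with $W'$ an isometry, and set $W_0=V_J\otimes W'$. Then

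$$
\tau(W_0^\dagger W)=\tau(|B|)\ge\tau(|B|^2)\ge1-r,\qquad\text{so}\qquad\|W-W_0\|_2^2\le2r .
$$

Compare the isometry of the real $m$-round circuit with the ideal one, in which $W_0$ replaces every $W$. Their difference telescopes into $m$ terms, each containing one factor $W-W_0$. We may arrange that the rounds before this factor are all ideal, or that they are all real.

If $S=L$, choose the ideal rounds, which act unitarily on $K$. If $\Phi$ is unital, choose the real rounds. Either way the earlier rounds preserve the maximally mixed state, so each term has norm $\|W-W_0\|_2$. The two isometries thus differ by at most $m\sqrt{2r}$.

On $J$, the ideal circuit applies $\bigotimes_{i\in J}M_i^d$, whose influence is at most $\eta/2$ by Lemma 6. By (2), $\sqrt{\mathrm{Inf}_J}$ is the norm of an orthogonal projection of the isometry. Hence

$$
\mathrm{Inf}_J[\Psi_K]\le\big(m\sqrt{2r}+\sqrt{\eta/2}\big)^2\le4m^2r+\eta .
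$$

Equation (3) completes the proof. ∎

## D Calibration and identification

**Calibration.** Prepare every qubit in an independent random Pauli eigenstate, call $\Phi$, and measure every qubit in an independent random Pauli basis. The records at site $i$ are tomographic data for $\Phi_{\{i\}}$. They give an unbiased estimator, bounded by $9^b$, of each entry of its Pauli transfer matrix.

By Hoeffding's inequality and a union bound, $O(\log n)$ shots estimate all $nd^4$ entries to within $\xi/(2d^2)$ with probability at least $19/20$. This determines every $F(\Phi_{\{i\}},\mathcal V)$ to within $\xi/2$. Maximizing the estimated fidelity at each site gives a good calibration.

**Proof of Theorem 3.** Take $R=\lceil720(k+1)/\epsilon\rceil$ shots with $\eta=1/(20R)$. The number of calls is $Rm+O(\log n)$, as claimed.

While $\mathrm{Res}_{T^c}[\Phi]\ge\epsilon$, Theorem 2 with $S=L$ shows that each shot enlarges $T$ with probability at least $\epsilon/72$. The expected time until $|T|>k$ or $\mathrm{Res}_{T^c}[\Phi]<\epsilon$ is thus at most $72(k+1)/\epsilon$. Both conditions persist as $T$ grows, so Markov's inequality proves part 1.

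In part 2, each site of $K\setminus T^*$ undergoes exactly $M_i^d$. Given a good calibration, Lemma 6 bounds the probability that a shot flips any such site by $\eta/2$. The total failure probability is at most $1/20+R\eta/2<1/10$. ∎

## E The logarithmic lower bound

We first show that no local experiment has an outcome that is too unlikely on average over the unknown gate.

**Lemma 8.** *Let $\mathcal B\subseteq U(d)$ have Haar measure $\nu>0$. Let $a$ be a unit vector and $g_1,\dots,g_Q$ matrices of norm one. For some finite $c_d$ depending only on $d$,*

$$
\mathbb E_{V\in\mathcal B}\|g_QV\cdots g_1Va\|^2\ge e^{-c_d(Q+1)/\nu}.
$$

*Proof.* Choose a unit vector $y$ with $\|g_Q^\dagger y\|=1$, and put $f(V)=\langle y|g_QV\cdots g_1V|a\rangle$. A Haar unitary can be written as $V=AG(z)B$, with $A,B$ Haar and $z$ uniform on the circle, all independent. As a polynomial in $z$, $f$ has leading coefficient

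$$
\langle y|g_QA|0\rangle\,\langle0|B|a\rangle\prod_{j=1}^{Q-1}\langle0|Bg_jA|0\rangle .
$$

For independent uniform unit vectors $u,v$ and $\|g\|=1$,

$$
\mathbb E\ln|\langle u|g|v\rangle|^2=\mathbb E\ln|u_1|^2+\mathbb E\ln\|gv\|^2\ge2\,\mathbb E\ln|u_1|^2=:-c_d .
$$

The two end factors obey the same bound. By Jensen's formula, the mean of $\ln|f|^2$ over $z$ is at least the logarithm of the squared modulus of the leading coefficient. Hence $\mathbb E_{\rm Haar}\ln|f|^2\ge-c_d(Q+1)$.

Since $\ln|f|^2\le0$, its mean over $\mathcal B$ is at least $-c_d(Q+1)/\nu$. Convexity of the exponential finishes the proof. ∎

**Proof of Theorem 4.** Under the null hypothesis, $\Phi$ is a product of independent uniformly random $V_i\in\mathcal B$. Here $\mathcal B$ is $U(d)$ or a fixed neighbourhood of the identity.

Under the alternative, each of $N=\lfloor n/2\rfloor$ disjoint pairs of sites also undergoes $e^{\pm i\theta Z\otimes Z}$ on one qubit of each site. The signs are random, independent and fixed across calls. Choose $\theta\in[0,\pi/4]$ with $\sin^2\theta=2\epsilon/N$. By the Schmidt decomposition, each pair has best product fidelity $\cos^2\theta$. Thus $\mathrm{Res}_{[n]}\ge1-e^{-2\epsilon}\ge\epsilon$.

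Fix the protocol's randomness, and let it make $Q$ calls. We may assume that its initial state is pure and that each outcome of each instrument has a single Kraus operator. A transcript then fixes, at each site, an initial vector and one operator after every call. Its likelihood factorizes over the pairs, so the likelihood ratio of the alternative to the null is a product $\prod_{j=1}^NR_j$.

The ratios are unchanged if the vectors and operators are rescaled to norm one. After rescaling, the null likelihood of a pair is at least $e^{-2c_d(Q+1)/\nu}$ by Lemma 8. The second derivative of a pair's likelihood in $\theta$ has modulus at most $4Q^2$, and the random sign cancels the first-order term. Hence, on every possible transcript,

$$
|R_j-1|\le\zeta:=2Q^2\theta^2e^{2c_d(Q+1)/\nu}.
$$

Each $R_j$ is itself the likelihood ratio of the hypothesis that only pair $j$ is coupled, so its null mean is one. If $\zeta\le1/2$, the inequality $-\ln(1+x)\le-x+x^2$ gives

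$$
D_{\rm KL}(\text{null}\,\|\,\text{alternative})=-\sum_j\mathbb E\ln R_j\le n\zeta^2 .
$$

By Pinsker's inequality, a successful test needs divergence at least $2/9$. Whether or not $\zeta\le1/2$, we get $\zeta=\Omega(n^{-1/2})$. Since $\theta^2=O(\epsilon/n)$, it follows that $Q=\Omega(\log(n/\epsilon))$. ∎

## F The lower bound for single-call protocols

Let $\Phi_{V,\gamma}$ shrink the Bloch vector of each qubit by $e^{-\gamma}$ and then apply $V=\bigotimes_iV_i$, with independent Haar $V_i\in SU(2)$. At $\gamma=0$ the residual influence vanishes. At $\gamma_1=6\epsilon/n\le1$ it equals

$$
1-\Big(\frac{1+3e^{-\gamma_1}}4\Big)^n\ge1-e^{-9\epsilon/4}\ge\epsilon .
$$

Similarly, the output on $|0^n\rangle$ has infidelity at least $1-e^{-3\epsilon/2}\ge\epsilon$ with every pure product state. The argument below therefore covers states as well.

Fix the randomness of a $t$-shot protocol. The likelihood of a transcript is $\ell=\prod_sp_s$, where $p_s$ is the conditional probability of the $s$-th outcome. Let $\nabla$ collect the $3n$ derivatives along $V_i\mapsto e^{-i\theta\sigma_a/2}V_i$. For $\gamma>0$ the support of each output state is independent of $V$, so the scores $u_s=\nabla\ln p_s$ are defined on all possible transcripts.

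**Integration by parts.** The Laplacian at qubit $i$ multiplies the non-identity Pauli components of that output qubit by $-2$. Thus $\partial_\gamma p_s=\frac12\nabla^2p_s$, and the product rule gives

$$
\partial_\gamma\ell=\tfrac12\nabla^2\ell-\ell\,\Xi,\qquad\Xi=\sum_{j<s}u_j\cdot u_s .
$$

The Haar integral of $\nabla^2\ell$ vanishes. The transcript distribution $P_\gamma=\int\ell\,dV$ therefore satisfies $\|\partial_\gamma P_\gamma\|_1\le\mathbb E|\Xi|$.

**The scores.** Condition on $V$ and the past, and let $\varsigma$ be the output state of shot $s$. Then $\mathbb E\,u_s=0$. For $c\in\mathbb R^{3n}$, let $H_c$ be $\frac12\sum_{i,a}c_{ia}\sigma_a^{(i)}$ minus its mean. For a measurement effect $E$, Cauchy–Schwarz gives

$$
|c\cdot\nabla\,\mathrm{Tr}(E\varsigma)|^2\le4\,\mathrm{Tr}(E\varsigma)\,\mathrm{Tr}(EH_c\varsigma H_c).
$$

Since $\varsigma$ is a product over $i$, we get $\mathbb E(c\cdot u_s)^2\le4\,\mathrm{Tr}(\varsigma H_c^2)\le|c|^2$. In particular $\mathbb E|u_s|^2\le3n$. Using orthogonality of martingale increments twice,

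$$
\mathbb E\,\Xi^2=\sum_s\mathbb E\Big(u_s\cdot\sum_{j<s}u_j\Big)^2\le\sum_s\mathbb E\Big|\sum_{j<s}u_j\Big|^2\le\tfrac32nt^2 .
$$

Integrating over $\gamma$ bounds the total variation distance between $P_0$ and $P_{\gamma_1}$ by $\frac12\gamma_1t\sqrt{3n/2}\le4\epsilon t/\sqrt n$. A successful test needs distance at least $1/3$, so $t\ge\sqrt n/(12\epsilon)$. ∎

## G A matching single-call protocol

We treat states and processes together. Suppose each site carries Hermitian operators $\Gamma_i(v)$, linear in $v\in\mathbb R^3$, with $\Gamma_i(v)^2=|v|^2I$. An experiment chooses unit vectors $v_i$ and measures all the $\Gamma_i(v_i)$ on a fresh copy of a state $\rho$. Define the projectors $\pi_i(v_i)=(I-\Gamma_i(v_i))/2$ and the flip count $N_v=\sum_i\pi_i(v_i)$.

**Lemma 9.** *Two rounds with $O(\sqrt n/\epsilon)$ experiments distinguish, with error at most $1/10$, the cases*

- *(a) $\Pr[N_u=0]=1$ for some $u$;*
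- *(b) $\Pr[N_u\ge1]\ge\epsilon$ for every $u$.*

*Proof.* Let $t=\lceil C\sqrt n/\epsilon\rceil$ for a large constant $C$, and set $h=\lceil\sqrt n\rceil+1$ and $B=300n/t$. Define $\mu_i\in\mathbb R^3$ by $\langle\Gamma_i(v)\rangle=v\cdot\mu_i$.

**The test.** In round one, estimate all the $\mu_i$ with $t$ experiments per coordinate. Normalize each estimate to a unit vector $z_i$, and complete it to an orthonormal frame $(x_i,y_i,z_i)$.

In round two, measure $N_z$ in $10^5t$ experiments. Reject if any outcome exceeds $h$, or if the first $t$ outcomes have mean above $100B$. Also form two independent estimates $\hat\mu_i,\hat\mu_i'$ in the new frames, each with $t$ experiments per coordinate. Reject if

$$
Y=\sum_i(1-\hat\mu_i\cdot\hat\mu_i')>\epsilon/2,
$$

and accept otherwise.

**The variance of $Y$.** Fix the frames. Let $u_i$ be a unit vector along $\mu_i$, and put $\pi_i=\pi_i(u_i)$, $N=N_u$, $\Lambda=\langle N\rangle$ and $\beta=\langle N_z\rangle$. Then $\mathbb EY=\sum_i(1-|\mu_i|^2)\ge2\Lambda$.

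Since $\pi_i-\pi_i(z_i)=\Gamma_i(z_i-u_i)/2$, we have

$$
|z_i-u_i|^2I\le8\big(\pi_i+\pi_i(z_i)\big),\qquad\pi_i\le2\pi_i(z_i)+\tfrac12|z_i-u_i|^2I .
$$

As $\Lambda\le\beta$, these give

$$
\sum_i|z_i-u_i|^2\le16\beta,\qquad N\le2N_z+8\beta I . \tag{5}
$$

Suppose $\rho$ is supported on $N_z\le h$. Then $\pi_i\rho\pi_i$ is supported on $N_z\le h+1$, and $\beta\le h$. From $N^2=\sum_i\pi_iN\pi_i$ and (5),

$$
\langle N^2\rangle\le(2h+2+8\beta)\Lambda\le12h\Lambda . \tag{6}
$$

In case (a), inequality (6) holds trivially.

Next consider $O_v=\sum_i\Gamma_i(v_i)$ for arbitrary vectors $v_i=w_i+s_iu_i$ with $w_i\perp u_i$. Since $\Gamma_i(w_i)$ anticommutes with $\Gamma_i(u_i)$, we have $O_w=A+A^\dagger$ with $A=\sum_i\Gamma_i(w_i)\pi_i$. Cauchy–Schwarz gives $\langle A^\dagger A\rangle\le\Lambda|w|^2$. Also $[A,A^\dagger]=\sum_i|w_i|^2(I-2\pi_i)\le|w|^2I$. Hence $\langle O_w^2\rangle\le(2+4\Lambda)|w|^2$, and

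$$
\mathrm{Var}\,O_v\le(4+8\Lambda)|w|^2+8\Big\langle\Big(\sum_is_i\pi_i\Big)^2\Big\rangle . \tag{7}
$$

The last square is at most $|s|^2N$, so $\mathrm{Var}\,O_v\le8(1+\Lambda)|v|^2$. The square is also at most $N^2$ when all $|s_i|\le1$.

For one frame direction, let $g$ and $\Sigma$ be the mean vector and covariance matrix of the $n$ outcomes. That direction contributes $2g^T\Sigma g/t+\mathrm{Tr}\,\Sigma^2/t^2$ to $\mathrm{Var}\,Y$. We have just shown $\|\Sigma\|\le8(1+\Lambda)$, and $\mathrm{Tr}\,\Sigma\le n$, so $\mathrm{Tr}\,\Sigma^2\le8n(1+\Lambda)$.

For the $x$ and $y$ directions, (5) gives $|g|^2\le16\beta$. For the $z$ direction, apply (6) and (7) with $v_i=g_iz_i$, for which $|w|^2\le16\beta$. In all three cases $g^T\Sigma g\le128(1+\Lambda)\beta+96h\Lambda$. Thus, whenever (6) holds,

$$
\mathrm{Var}\,Y=O\Big((1+\Lambda)\Big(\frac\beta t+\frac n{t^2}\Big)+\frac{h\Lambda}t\Big). \tag{8}
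$$

**Case (a).** Here $\langle\pi_i(z_i)\rangle=|z_i-u_i|^2/4$, which is at most the squared error of the first-round estimate. That error has mean at most $3/t$, so $\beta\le B$ with probability at least $0.99$. The mean test then passes with probability at least $0.99$ by Markov's inequality.

The outcomes at different sites are independent, because $\Gamma_i(z_i)$ compresses to a scalar on the kernel of $\pi_i$. Therefore $\Pr[N_z>h]\le(eB/h)^h\le\kappa^h$, where $\kappa=300e\sqrt n/t\le300e/C$. For large $C$,

$$
t\kappa^h\le300e\sqrt n\,\kappa^{\sqrt n}\le300e\kappa,
$$

so some outcome exceeds $h$ with probability only $O(1/C)$. Finally, $\mathbb EY=0$, and $\mathrm{Var}\,Y=O(\epsilon^2/C^2)$ by (8). The test accepts with probability at least $9/10$.

**Case (b).** If $\Pr[N_z>h]>10^{-4}/t$, the test rejects with probability at least $1-e^{-10}$.

Otherwise, replace $\rho$ by its normalized projection onto $N_z\le h$, which has fidelity at least $1-10^{-4}/t$ with $\rho$. This changes the law of the $7t$ experiments used for the mean test and for $Y$ by less than $0.03$ in total variation. The new state satisfies (b) with parameter $(\sqrt\epsilon-10^{-2}/\sqrt t)^2\ge\epsilon/2$. Define $\Lambda$ and $\beta$ for the new state, so that $\Lambda\ge\epsilon/2$.

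If $\beta>200B$, then $\mathrm{Var}\,N_z\le h\beta$ and Chebyshev's inequality show that the mean test passes with probability at most $4h/(t\beta)<0.01$. If $\beta\le200B$, then (8) gives

$$
\Pr[Y\le\epsilon/2]\le\frac{\mathrm{Var}\,Y}{\Lambda^2}=O\Big(\frac n{t^2\epsilon^2}+\frac h{t\epsilon}\Big)=O(1/C).
$$

This proves the lemma. ∎

**Proof of the upper bounds in Theorem 5.** For states, apply Lemma 9 with $\Gamma_i(v)=v\cdot\sigma$.

For processes, apply it twice to the Choi state, with parameter $\epsilon/10$. Use $\Gamma_i(v)=Z\otimes v\cdot\sigma$ in one run and $\Gamma_i(v)=X\otimes v\cdot\sigma$ in the other, the first factor acting on the reference. No reference is physically needed: prepare random $Z$ or $X$ eigenstates, call $\Phi$, measure $v_i\cdot\sigma$, and multiply each outcome by its input sign. Accept if both runs accept. A product unitary satisfies (a) in both runs.

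It remains to show that $\mathrm{Res}_{[n]}[\Phi]<\epsilon$ if (b) fails in both runs. In that case there are projectors

$$
P=\bigotimes_i\tfrac12(I+Z\otimes u_i\cdot\sigma),\qquad P'=\bigotimes_i\tfrac12(I+X\otimes u_i'\cdot\sigma)
$$

with expectations above $1-\epsilon/10$. For a purification $\psi$ of the Choi state,

$$
\|(I-P')P\psi\|\le\|(I-P')\psi\|+\|(I-P)\psi\|,
$$

so $\langle PP'P\rangle>1-\epsilon/2$.

Write the component of $u_i'$ orthogonal to $u_i$ as $c_iu_i''$, with $c_i\in[0,1]$ and $u_i''\perp u_i$ a unit vector. The $i$-th factor of $PP'P$ has eigenvalues $(1\pm c_i)/2$ and $0$. The eigenvalue $(1+c_i)/2$ belongs to the joint $+1$ eigenvector of $Z\otimes u_i\cdot\sigma$ and $X\otimes u_i''\cdot\sigma$, which is maximally entangled.

The product $|V\rangle$ of these eigenvectors is the Choi vector of a product unitary $\mathcal V$, and $PP'P\le\frac12(I+|V\rangle\langle V|)$. Hence $F(\Phi,\mathcal V)>1-\epsilon$. ∎
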